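# The query cost of comparing approximations without regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Eaton's conditional game compares two approximate inference algorithms on $n$ variables with $O(n)$ queries, and exact inference beats every opponent with an inexact marginal. We study all games which, like his, only evaluate the unnormalized model and run the players under conditioning. Suppose that exact inference beats every opponent with a marginal wrong by $\epsilon$, where $\epsilon\ge2^{-n/1000}$ and $n$ is large. We prove that, unless the game makes $\Omega(1/\epsilon)$ queries, some model admits a chain of wins leading from a nearly exact approximation to a grossly wrong one. A randomized game with $O(n^2/\epsilon)$ queries has no such chains and no cycles. For deterministic games, avoiding cycles costs $2^{n/2}$ queries, up to a factor $O(n)$, even when $\epsilon=0.98$.

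## 1 INTRODUCTION

A method for comparing two approximations suggests a method for improving them: propose a change, play it against the current approximation, and keep the winner. Eaton [1] reports trying selection of this kind with his "conditional game" (CG). He found it difficult, because the game does not prevent regression in fitness. One might hope to cure this by changing the rules, perhaps with a different score, more rounds, or random moves. This paper shows that, for cheap games with the CG's interface, regression follows from the CG's main virtue, which is that exact inference always wins.

Call a game *$\epsilon$-sensitive* if exact inference wins with probability at least $0.9$ against any approximation with a marginal wrong by $\epsilon$. Let the number $n$ of binary variables be large, and let $\epsilon\ge2^{-n/1000}$. For games which see the model only through evaluations, we prove the following.

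- For every $\epsilon$-sensitive game with at most $c/\epsilon$ queries, where $c$ is an absolute constant, there is a model and a chain of approximations in which each beats its predecessor. The first has exact marginals. The last gives probability below $0.01$ to an event of probability above $0.99$ (Theorem 1).
- If the game makes at most $c/(m^4\epsilon)$ queries, every table of wins and losses among $m$ players occurs on some model (Theorem 2).
- An $\epsilon$-sensitive randomized game with $O(n^2/\epsilon)$ queries has no cycles and only bounded regression (Theorem 3).
- A deterministic $0.98$-sensitive game without cycles needs $\Omega(2^{n/2}/n)$ queries, and $O(n2^{n/2})$ suffice (Theorem 4).

We also consider deterministic polynomial-time games which may read the whole factor graph. If exact inference beats every opponent with an inexact marginal, such a game has a cycle on some binary pairwise model, unless the polynomial hierarchy collapses (Theorem 5).

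## 2 BACKGROUND

In the CG, one player states marginals and the other fixes variables, until a complete assignment is reached. Four such games are combined into a score $S_4$. Theorem 3 of [1], applied with the exact distribution $P$ as one player, gives

$$S_4(P,Q)\ \ge\ \max_{i,x_i}\left|\log\frac{Q(x_i)}{P(x_i)}\right|. \tag{1}$$

That theorem also covers a nearly exact player facing a much worse one. Guarantees for debate [2] and refereed learning [3] similarly assume that one party is honest. During selection, however, both players are usually wrong by similar amounts.

Intransitivity is well known for particular methods of comparison. Majority voting realizes every tournament [4], and in spatial models a sequence of votes can typically lead anywhere [5]. Watson and Pollack [6] exhibit regression in simple coevolutionary games. The closest result to our Theorem 2 is due to Czarnecki et al. [7]. They show that a game contains every table of wins and losses of a given size if the players can signal their identities before the outcome is settled. These results start from given rules. Ours start from a guarantee and a budget, and apply to all rules which meet them. We know of no earlier lower bound of this kind for comparing approximations.

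Cycles can be avoided by scoring each player separately, for instance with the variational bound on $\log Z$ [8]. It is easy to believe that a separate score needs about $1/\epsilon$ samples to notice an error of size $\epsilon$. The CG escapes this cost by letting each player lead it to the other's mistakes. The question is whether any game can keep that saving and still rank players consistently.

## 3 REGRESSION

### 3.1 From games to referees

A model is a strictly positive function $\psi=\prod_\alpha\psi_\alpha$ on $\{0,1\}^n$, defining a distribution $P=\psi/Z$. Until section 4.3, the factors may have any size.

An *approximation* $Q$ assigns to each partial assignment $\rho$ strictly positive marginals $Q(x_i\mid\rho)$ for all the unassigned variables. These need not be consistent with each other. A strictly positive distribution is an approximation through its conditionals, and $P$ itself is exact inference. We write $\mathrm{TV}$ for total variation distance, and

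$$\mathrm{err}(Q)=\max_i|Q(x_i=1)-P(x_i=1)|.$$

A *referee* is a possibly randomized algorithm which decides whether a *challenger* wins against an *incumbent*. It makes adaptive queries of two kinds:

- A *run* names a player and a partial assignment $\rho$, and returns all of that player's marginals given $\rho$.
- An *evaluation* names $x$ and returns $\psi(x)$.

The referee has *cost* $T\ge1$ if it makes at most $T$ queries. Answers are exact real numbers, and computation is free.

We say that $R$ *beats* $Q$, written $Q\prec R$, if the challenger $R$ wins against $Q$ with probability greater than $3/4$. A referee is *$\epsilon$-sensitive* if, on every model, the challenger $P$ wins with probability at least $0.9$ against every $Q$ with $\mathrm{err}(Q)\ge\epsilon$.

By (1), the sign of $S_4$ gives a deterministic referee of cost $8n+4$ which is $\epsilon$-sensitive for every $\epsilon>0$. Throughout we put $c=10^{-12}$, and we do not optimize constants.

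### 3.2 Sharp, smeared and omitted modes

Our model is a mixture of narrow modes, each hidden inside a larger cell. An approximation can treat a mode in three ways. It can keep it *sharp*, *smear* its mass over the cell, or *omit* it.

| | batch 0 | batch 1 | batch 2 | batch 3 |
|---|---|---|---|---|
| $P$ | sharp | sharp | sharp | sharp |
| $Q_0$ | smeared | sharp | sharp | sharp |
| $Q_1$ | omitted | smeared | sharp | sharp |
| $Q_2$ | omitted | omitted | smeared | sharp |

Table 1: The start of a regressing chain

Table 1 shows the idea. When $Q_1$ challenges $Q_0$, the referee can trace their disagreement to batch 0. Neither player knows where those modes are, so the cells look empty and $Q_1$ appears to be right. Meanwhile $Q_1$ has smeared batch 1. This changes no low-order marginal, so the referee is unlikely to notice it. In the next game, $Q_2$ wins by omitting batch 1.

Since the referee may condition on any set of variables, the cells need some care. Write $x=(x_1,y)$ with $y\in\{0,1\}^\ell$ and $\ell=n-1$, and put

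$$d=\lceil\ell/100\rceil,\qquad K=1000,\qquad\delta=2^{-\ell/8}.$$

The next lemma uses the standard link between the dual distance of a code and limited independence [9].

**Lemma 1.** *Let $n$ be large and $M\le2^{n/300}$. There are subcubes $C_1,\dots,C_M$ of $\{0,1\}^\ell$, and subspaces $V_u\subseteq\mathbb F_2^\ell$ supported on the free coordinates of $C_u$, such that:*

*(a) an assignment to $d$ or more coordinates is consistent with at most $K$ of the $C_u$;*

*(b) $V_u$ projects surjectively onto every set of at most $d$ free coordinates of $C_u$;*

*(c) $|V_u|\le\delta|C_u|$.*

*Proof.* Independently make each coordinate of each $C_u$ equal to $0$, equal to $1$, or free, with probability $1/3$ each. For large $n$ we have $M\le(4/3)^d$. A union bound over assignments and over sets of $K+1$ cells shows that (a) fails with probability at most

$$3^\ell\left(M(2/3)^d\right)^{K+1}\le\left(3\,(8/9)^{10}\right)^\ell<0.93^\ell.$$

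By Hoeffding's inequality, some cell has fewer than $\ell/4$ free coordinates with probability at most $Me^{-\ell/72}$. Both bounds tend to zero, so we can fix cells which avoid both events.

Let $V$ be the span of $\lfloor\ell/8\rfloor$ uniform random vectors. A given nonzero vector is orthogonal to $V$ with probability $2^{-\lfloor\ell/8\rfloor}$. For large $n$, at most $2^{\ell/10}$ vectors have weight at most $d$. Hence some $V$ is orthogonal to no nonzero vector of weight at most $d$, and this $V$ projects surjectively onto every set of at most $d$ coordinates. Obtain $V_u$ from $V$ by zeroing the coordinates which $C_u$ fixes. Then (b) holds, and $|V_u|/|C_u|\le2^{\ell/8-\ell/4}=\delta$. $\square$

Choose *locations* $a_u\in C_u$ independently and uniformly. Define:

- the sharp mode $\mu_u$, the uniform distribution on $\{1\}\times(a_u+V_u)$;
- the smeared mode $\nu_u$, the uniform distribution on $\{1\}\times C_u$;
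- a background $b$, which spreads mass $1$ uniformly over $\{x_1=1\}$ and mass $M/100$ uniformly over $\{x_1=0\}$.

For disjoint sets $O$ of omitted cells and $F$ of smeared cells, put

$$w_{O,F}=b+\sum_{u\in F}\nu_u+\sum_{u\notin O\cup F}\mu_u, \tag{2}$$

and let $Q_{O,F}$ be the normalization of $w_{O,F}$. The true model is $\psi=w_{\emptyset,\emptyset}$.

A run at $\rho$ *examines* cell $u$ if $\rho$ fixes at least $d$ coordinates of $y$ and their values are consistent with $C_u$. An evaluation at $(x_1,y)$ examines $u$ if $y\in C_u$. It *hits* $u$ if $\mu_u(x_1,y)>0$.

**Lemma 2.** *Let $M\ge3$.*

*(i) A query examines at most $K$ cells. A fixed evaluation hits $u$ with probability at most $\delta$ over $a_u$.*

*(ii) Suppose that a run of $Q_{O,F}$ or an evaluation of $w_{O,F}$ does not examine $u$. Then its answer stays the same when $a_u$ is changed, or when $u$ is switched between sharp and smeared.*

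*(iii) $\mathrm{TV}(Q_{O,F},P)\le|O\cup F|/M$.*

*(iv) The odds of $x_1=1$ under $Q_{O,F}$ are $100(M-|O|+1)/M$. Each additional omitted cell lowers the probability of $x_1=1$ by at least $1/(200M)$.*

*Proof.* Part (i) follows from (a) and (c).

For (ii), a run at $\rho$ returns ratios between the masses of one-variable extensions of $\rho$ and the mass of $\rho$. If $\rho$ fixes fewer than $d$ coordinates of $y$, then (b) shows that $\mu_u$ and $\nu_u$ agree on all these sets, whatever $a_u$ is. Otherwise $\rho$ is inconsistent with $C_u$, and both measures vanish on these sets. Both also vanish at an evaluated point outside the cell.

For (iii), both distributions dominate $(b+\sum_{u\notin O\cup F}\mu_u)/Z$. This measure has mass $1-|O\cup F|/Z$, and $Z\ge M$.

The odds in (iv) can be read from (2). Each decrease in probability is at least $(M/100)/(1.01M+1)^2\ge1/(200M)$. $\square$

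### 3.3 A lower bound

**Theorem 1.** *Let $n$ be large and $\epsilon\ge2^{-n/1000}$. For every $\epsilon$-sensitive referee of cost $T\le c/\epsilon$, there are a model and strictly positive distributions*

$$Q_0\prec Q_1\prec\dots\prec Q_k,\qquad k\le1/\epsilon,$$

*such that $\mathrm{err}(Q_0)=0$ and $\mathrm{TV}(Q_0,P)\le201\epsilon$, while $Q_t(x_1=1)$ decreases at every step, from $P(x_1=1)>0.99$ to less than $0.01$.*

A random order of omission is not enough to prove this. The chain omits nearly every cell, so a referee which always inspects cell 1 could stop it there. We therefore choose the order by watching the referee. We must do so without revealing anything about the locations of the modes which we omit.

*Proof.* Since $T\ge1$, we have $\epsilon\le c$. Put

$$M=\lceil\epsilon^{-3}\rceil,\quad s=\lceil200\epsilon M\rceil,\quad L=\lceil1/\epsilon\rceil,\quad\theta=10^{-5}.$$

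Lemma 1 applies for large $n$, and $s\le201\epsilon M\le\theta M$. Let $k$ be the least integer with $M-ks\le5\theta M$. Then

$$M-ks>4\theta M,\qquad k\le\frac1{200\epsilon},\qquad kLKT\le\theta M. \tag{3}$$

*(a) Construction.* We choose disjoint batches $F_0,\dots,F_k$ of $s$ cells each. We set $O_t=F_0\cup\dots\cup F_{t-1}$ and $Q_t=Q_{O_t,F_t}$. Whatever the batches are, Lemma 2 gives the stated properties of $Q_0$ and of the marginals. In particular, the final odds of $x_1=1$ are at most $600\theta<0.01$. It remains to arrange the wins.

For $t\ge1$, define *ideal game $t$* to have

$$\text{model }w_{O_t,\emptyset},\qquad\text{incumbent }Q_{t-1},\qquad\text{challenger }Q_{O_t,\emptyset}.$$

This game involves neither $F_t$ nor the locations $a_u$ for $u\in O_t$. Its challenger is exact for its model, and its incumbent has error at least $s/(200M)\ge\epsilon$. So its challenger wins with probability at least $0.9$.

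Let $F_0$ be any fixed batch. In round $t=1,\dots,k$:

1. *Rehearse* ideal game $t$ a total of $L$ times with fresh coins, and permanently *mark* every cell examined.
2. Let $U_t$ be the set of unmarked cells outside $O_t$. Draw $F_t$ uniformly from the $s$-element subsets of $U_t$.

By (3), $|U_t|\ge3\theta M$, so the draw is possible.

Once the locations and batches are fixed, consider a fresh play of ideal game $t$. Let $p_u$ be the probability that it examines $u$, so that $\sum_up_u\le KT$. Let $H_t=\sum_{u\in F_t}p_u$, and let $G_t$ be the probability that it hits a cell of $O_t$.

The real game has model $\psi$, incumbent $Q_{t-1}$ and challenger $Q_t$. It differs from the ideal game in two ways: the challenger smears $F_t$, and the model contains the modes of $O_t$. Play both games with the same coins. By Lemma 2(ii), all answers coincide unless the ideal game examines a cell of $F_t$ or hits a cell of $O_t$. Hence

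$$\Pr[Q_t\text{ wins against }Q_{t-1}]\ge0.9-H_t-G_t. \tag{4}$$

*(b) Smearing is not noticed.* Condition on the locations and on everything before the draw of $F_t$. Then $H_t$ is the sum of a sample without replacement. Its mean is at most

$$\frac{sKT}{3\theta M}\le\frac{67Kc}{\theta}\le0.01,$$

and its variance is at most $\frac{s}{3\theta M}\sum_{u\in U_t}p_u^2$.

The numbers $p_u$ are determined before the rehearsals of round $t$, and $u$ escapes those rehearsals with probability $(1-p_u)^L$. Since $p(1-p)^L\le1/L$, the expectation of the variance bound is at most

$$\frac{s}{3\theta M}\sum_up_u^2(1-p_u)^L\le\frac{sKT}{3\theta ML}\le0.01\epsilon.$$

Chebyshev's inequality gives $\Pr[H_t>0.06]\le4\epsilon$. By (3), the probability that some $H_t$ exceeds $0.06$ is at most $0.02$.

*(c) Omitted modes are not found.* Fix $u$ and $t$. Fix all randomness except $a_u$: the other locations, the coins used for rehearsals and draws, and the coins of a fresh play of ideal game $t$.

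Suppose that for some value of $a_u$ we get $u\in O_t$, say $u\in F_j$ with $j<t$. Then no rehearsal in rounds $1,\dots,j$ examined $u$. By Lemma 2(ii) and induction over the queries, these rounds take the same course for every value of $a_u$. The ideal games of later rounds do not involve $a_u$ at all.

Thus the event $u\in O_t$ does not depend on $a_u$. On that event, neither do the points evaluated by the fresh play. By Lemma 2(i), the probability that $u\in O_t$ and the fresh play hits $u$ is at most $T\delta$.

Summing over $u$ gives $\mathbb E\,G_t\le MT\delta$. By Markov's inequality, the probability that some $G_t$ exceeds $0.05$ is at most

$$20kMT\delta\le\epsilon^{-5}\delta\le2^{n/200-(n-1)/8}<1/2.$$

By (b) and (c), some choice of locations and batches has $H_t\le0.06$ and $G_t\le0.05$ for all $t$. For that choice, (4) shows that every challenger wins with probability at least $0.79$. $\square$

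In particular, take any referee which shares the CG's guarantee for all $\epsilon>0$ and has cost at most $c\,2^{n/1000}$. It admits regression starting from a distribution exponentially close to $P$.

For the CG itself we may instead take $\epsilon=c/(8n+4)$. The chain then has $O(n)$ steps. Each player is a mixture of $O(n^3)$ uniform distributions on affine subspaces, so its conditionals can be computed in polynomial time.

### 3.4 Tournaments

The same modes can produce any pattern of results. A *tournament* on $\{1,\dots,m\}$ specifies exactly one of $i\to j$ and $j\to i$ for each pair of distinct players.

**Theorem 2.** *Let $n$ be large, $\epsilon\ge2^{-n/1000}$ and $m\ge2$. Take any $\epsilon$-sensitive referee of cost $T\le c/(m^4\epsilon)$ and any tournament on $\{1,\dots,m\}$. There are a model and strictly positive distributions $Q_1,\dots,Q_m$ such that $Q_i$ beats $Q_j$ whenever $i\to j$. Moreover $\mathrm{TV}(Q_i,P)\le400m^2\epsilon$, and the error of $Q_i$ in the marginal of $x_1$ increases strictly with $i$.*

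*Proof.* Put $M=\lfloor1/(200\epsilon)\rfloor$, so that $M\ge1/(400\epsilon)\ge m^4T/(400c)$. Choose disjoint batches $B_1,\dots,B_m$ with $|B_i|=i$, uniformly and independently of the locations. Player $i$ omits its own batch and smears the batches of the players who are to beat it:

$$Q_i=Q_{B_i,F_i},\qquad F_i=\bigcup_{l\to i}B_l.$$

The statements about errors follow from Lemma 2(iii) and (iv).

For $i\to j$, define an ideal game with model $w_{B_i,\emptyset}$, incumbent $Q_{B_j,B_i}$ and challenger $Q_{B_i,\emptyset}$. The challenger is exact for this model. Since $|B_i|\ne|B_j|$, the incumbent has error at least $1/(200M)\ge\epsilon$. So the challenger wins with probability at least $0.9$.

The real game, in which $Q_i$ challenges $Q_j$ on $\psi$, takes the same course unless the ideal game hits a cell of $B_i$ or examines a cell of some $B_l$ with $l\ne i,j$.

The ideal game does not involve the locations in $B_i$, so the first event has probability at most $Tm\delta$. Given $B_i$ and $B_j$, the ideal game is also independent of the other batches. So the second event has probability at most $KTm^2/(M-2m)\le2KTm^2/M$.

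The sum of these bounds over all pairs is at most

$$m^3T\delta+\frac{2Km^4T}{M}\le\frac{c\delta}{\epsilon}+800Kc<0.1.$$

Hence we can fix batches and locations for which the corresponding sum, over the referee's coins alone, is below $0.1$. Every prescribed winner then wins with probability greater than $0.8$. $\square$

For example, let $i\to j$ whenever $i>j$. Then in every pair, the player with the larger error on $x_1$ beats the player with the smaller error.

## 4 THE COST OF AVOIDING CYCLES

### 4.1 Randomized referees

We now show that the bound $c/\epsilon$ of Theorem 1 is tight up to a factor $O(n^2)$. The referee scores each player by the smaller of two importance weights. Up to the factor $Z$, the mean of this statistic is the stationary acceptance rate of the independence sampler, whose relation to total variation is known (see, e.g., [10]). The threshold $3/4$ is familiar from the theory of intransitive dice [11].

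**Theorem 3.** *For every $n$ and $0<\epsilon\le1$, there is an $\epsilon$-sensitive referee of cost $O(n^2/\epsilon)$ for which $\prec$ has no cycle on any model. If $Q_0\prec\dots\prec Q_k$, where $Q_0$ and $Q_k$ are distributions, then*

$$\mathrm{TV}(Q_k,P)\le4\,\mathrm{TV}(Q_0,P)+\epsilon.$$

*Proof.* For a strictly positive distribution $q$, let $\Delta(q)=\mathrm{TV}(P\otimes q,\,q\otimes P)$. Projection onto one factor and the triangle inequality give

$$\mathrm{TV}(q,P)\le\Delta(q)\le2\,\mathrm{TV}(q,P). \tag{5}$$

Draw $x,x'$ independently from $q$, and let $Y=\min\{P(x)/q(x),\,P(x')/q(x')\}$. Then

$$\mathbb EY=\sum_{x,x'}\min\{P(x)q(x'),\,q(x)P(x')\}=1-\Delta(q).$$

Also $Y^2$ is at most the product of the two ratios, which has mean $1$. So $\mathrm{Var}\,Y\le2\Delta(q)$.

Given an approximation $Q$, let $Q^{(i)}$ be the distribution obtained by sampling sequentially from its conditionals, taking $x_i$ first and the other variables in index order. Put $D(Q)=\sum_i\Delta(Q^{(i)})$. By (5), $D(Q)\ge\mathrm{err}(Q)$.

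Let $L=\lceil20/\epsilon\rceil$. For each $i$, average $L$ independent copies of $Y$ with $q=Q^{(i)}$, and let $\sigma(Q)$ be the sum of the $n$ averages. Then

$$\mathbb E\,\sigma(Q)=n-D(Q),\qquad\mathrm{Var}\,\sigma(Q)\le2D(Q)/L. \tag{6}$$

Using $\psi$ in place of $P$, the referee computes $Z\sigma$ for each player independently, with $O(n^2L)$ queries. The challenger wins if its score is strictly larger.

We always have $\sigma(P)=n$. If $\mathrm{err}(Q)\ge\epsilon$, Chebyshev's inequality gives $\Pr[\sigma(Q)\ge n]\le2/(LD(Q))\le0.1$. So the referee is $\epsilon$-sensitive.

Let $f(Q)$ be the least median of $\sigma(Q)$. If $f(R)\le f(Q)$, then $\sigma(R)\le f(R)\le f(Q)\le\sigma(Q)$ with probability at least $1/4$. Thus $Q\prec R$ implies $f(Q)<f(R)$, and there are no cycles.

Finally, a median lies within one standard deviation of the mean. Write $D_t=D(Q_t)$. From $f(Q_0)\le f(Q_k)$ and (6) we get

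$$D_k-D_0\le\sqrt{2/L}\,\left(\sqrt{D_k}+\sqrt{D_0}\right).$$

Hence $\sqrt{D_k}\le\sqrt{D_0}+\sqrt{2/L}$, and so $D_k\le2D_0+4/L$. For a distribution, $D=n\Delta$, and (5) completes the proof. $\square$

The bound does not depend on the length of the chain. Starting within $201\epsilon$ of $P$, as in Theorem 1, no sequence of wins under this referee reaches a distribution further than $805\epsilon$ from $P$.

### 4.2 Deterministic referees

The CG uses no random choices, while the referee of Theorem 3 does. We show that they are needed even to detect gross errors. Part (b) of the proof adapts the top-down method for depth-three circuits [12]; compare also Santha's oracle separation [13].

**Theorem 4.** *Let $n$ be large. Every deterministic $0.98$-sensitive referee of cost $T\le c\,2^{n/2}/n$ has a cycle on some model. The cycle consists of distributions whose probabilities of $x_1=1$ are alternately below $0.01$ and above $0.99$.*

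*Conversely, there is a deterministic referee of cost $O(n2^{n/2})$ which is $\epsilon$-sensitive for every $\epsilon>0$ and has no cycle on any model.*

*Proof.* Put $N=2^{n-1}$ and $h=2n^2T+1$. The bound on $T$ gives

$$10^4h(T+1)\le N/2. \tag{7}$$

For $S\subseteq\{0,1\}^{n-1}$, define

$$\psi_S(1,y)=\mathbf 1_S(y)+1/N,\qquad\psi_S(0,y)=100h/N,$$

and let $P_S$ be its normalization. Call $S$ *small* if $|S|<h$ and *large* if $|S|=10^4h$. Then $P_S(x_1=1)$ is below $0.01$ for small $S$ and above $0.99$ for large $S$. Suppose that no model has a cycle which alternates between small and large players.

*(a) A short list contains an unbeaten player.* The answer of $P_S$ to a run is determined by at most $n+1$ counts in $\{0,\dots,N\}$. So at most $3^n(N+1)^{n+1}<2^{2n^2}$ pairs of a partial assignment and an answer can occur. Call a sequence of at most $T$ such pairs a *view*. There are at most $2^{h-1}$ views.

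For each view, put on a list one small set and one large set consistent with it, where these exist. A deterministic game sees only one view of its challenger. So if a small or large challenger wins a game, a listed challenger of the same kind wins it too.

Fix a model $\psi_S$ with $S$ large. The list is finite and has no alternating cycle, so some listed $A$ is beaten by no listed set of the opposite kind. It is therefore beaten by no set of the opposite kind at all. By sensitivity $P_S$ beats every small player, so $A$ is large.

The list has at most $2^{h-1}$ large sets. Hence one large $A$ serves for every $S$ in a family $\mathcal G$ containing at least a fraction $2^{-(h-1)}$ of all large sets.

*(b) That player can be beaten.* Let $S_0$ be maximal under inclusion among the sets contained in at least a fraction $(T+1)^{-|S_0|}$ of the members of $\mathcal G$. The empty set has this property, so $S_0$ exists. Counting the large sets which contain $S_0$, and using (7), gives

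$$2^{-(h-1)}(T+1)^{-|S_0|}\le\left(\frac{10^4h}{N}\right)^{|S_0|}\le\big(2(T+1)\big)^{-|S_0|}.$$

So $S_0$ is small. By sensitivity, $P_{S_0}$ beats $P_A$ on the model $\psi_{S_0}$.

That game evaluates at most $T$ points. By maximality, each $y\notin S_0$ lies in less than a fraction $1/(T+1)$ of those members of $\mathcal G$ which contain $S_0$. So some $S\in\mathcal G$ contains $S_0$ and contains no evaluated $y$ outside $S_0$. The game takes the same course on $\psi_S$. Thus the small player $P_{S_0}$ beats $P_A$ on $\psi_S$, contradicting (a).

*(c) The converse.* For each $i$, choose an ordered set of $\lceil n/2\rceil$ variables beginning with $x_i$. With $O(2^{n/2})$ runs, the chain rule gives a player's claimed distribution on these variables. Record the ratio of each claimed probability to that of the all-zero assignment. Concatenate the $n$ records.

If the two players have the same record, the challenger loses. Otherwise, take the first entry in which they differ and compute the true ratio, using $O(2^{n/2})$ evaluations. The closer claim wins, and the smaller claim wins if they are equally close.

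On each model this is a strict lexicographic order on records, so it has no cycle. A player with an inexact marginal has a different record from $P$, and loses to it. $\square$

### 4.3 Referees which read the model

So far the referee has seen the model only through evaluations, as the CG does. The idea of part (a) also applies when it can read the factors. The argument resembles the one which places the linear ordering principle in the second level of the polynomial hierarchy [14]. Here the objects being ordered have exponential size, so they must first be shortened.

**Theorem 5.** *Consider a deterministic referee which is given a binary pairwise factor graph with positive rational entries, and which may run approximations having rational answers. Suppose that its time is polynomial in the size of the graph and the maximum length of an answer, and that $P$ beats every such $Q$ with $\mathrm{err}(Q)>0$. Unless the polynomial hierarchy collapses to $\Sigma_2^p$, some model has a cycle in which consecutive approximations disagree on an unconditioned marginal.*

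*Proof.* The answers of exact inference have length at most some polynomial $\beta$ in the size of the graph. Let $T$ be a polynomial bound on the referee's time when all answers have length at most $\beta$.

Call an approximation *short* if it is given by a table of answers, each of length at most $\beta$, for the empty assignment and at most $T$ others. Elsewhere it reports uniform marginals. Short approximations have polynomial descriptions, and games between them can be decided in polynomial time.

Suppose there is no cycle of the stated kind. Then on every model some short $A$ has the following property: no short approximation which disagrees with $A$ on an unconditioned marginal beats $A$.

Every $A$ with this property has exact unconditioned marginals. Otherwise $P$ would beat $A$. So would the short approximation which copies the unconditioned marginals of $P$ and its answers in that game.

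Exact marginals can therefore be guessed, as part of $A$, and verified with one universal quantifier. Conditioning a pairwise model gives another pairwise model, and

$$Z=\psi(0,\dots,0)\Big/\prod_iP(x_i=0\mid x_1=\dots=x_{i-1}=0).$$

So $Z$ can be guessed and verified in the same way, as can polynomially many such values. Computing $Z$ is $\#\mathrm P$-hard already for Ising models [15]. Hence $\mathrm P^{\#\mathrm P}\subseteq\Sigma_2^p$. By Toda's theorem [16], the polynomial hierarchy is contained in $\mathrm P^{\#\mathrm P}$. $\square$

## 5 DISCUSSION AND FUTURE WORK

The CG lets exact inference expose an arbitrarily small marginal error with $O(n)$ queries. We have shown that no change of rules within its interface can keep this property at subexponential cost and also prevent regression. For $\epsilon\ge2^{-n/1000}$, sensitivity to errors of size $\epsilon$ without gross regression costs between $\Omega(1/\epsilon)$ and $O(n^2/\epsilon)$ queries. The upper bound scores the players separately. Once regression is forbidden, then, letting the players challenge each other saves at most a factor $O(n^2)$.

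These are worst-case results, and the chain is chosen with knowledge of the referee. We do not claim that random mutations would find it, or that it explains the behavior seen in [1]. Theorem 1 also concerns games against the immediate predecessor only. A scheme which replays distant ancestors can detect our chain.

The models of Theorems 1, 2 and 4 use a factor on all the variables. Theorem 5 covers explicit pairwise models, but only for deterministic referees which detect every marginal error, and it yields cycles rather than gross regression. It remains open whether Theorem 1 extends, perhaps under a cryptographic assumption, to randomized referees which read a pairwise model. The exact dependence on $n$ in Theorems 1 and 3 is also open.
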